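\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.3in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathscr{T}_{n,m}^{\ast}}
\newcommand{\Gs}{\hat{G}_{n,m}^{\ast}}
\newcommand{\dstar}{\overset{d^{\ast}}{\rightarrow}_{p}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\begin{center}
{\LARGE\textsc{an elementary proof of the validity\\[4pt] of bootstrap diagnostic tests}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

Cavaliere, Fanelli and Georgiev (2025) check a Gaussian approximation by
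measuring the distance between the empirical distribution of $m$ bootstrap draws
and the normal law. This paper proves their limit theorem for the resulting
test, in full generality, from the finite-dimensional central limit theorem and
basic properties of Brownian motion. The argument rests on one identity: every
empirical process on the line is $\sqrt{2\pi}$ times a conditional expectation
of a time-changed Brownian motion. Jensen's inequality then replaces Donsker's
theorem, strong approximations and tightness criteria. The same identity yields
consistency of the test in a few lines.

\medskip\noindent\textsc{Keywords}: Bootstrap diagnostics; Empirical process;
Gaussian symmetrization.

\section{introduction}

\textsc{Let a bootstrap statistic} $T_n^{\ast}$ have cumulative distribution
function [cdf] $\hat G_n$ given the data $D_n$, and let $\Gs$ be the empirical
distribution function [edf] of $m$ conditionally independent draws of it. To test
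whether $\hat G_n$ approaches the standard normal cdf $\Phi$, Cavaliere, Fanelli
and Georgiev (2025) [CFG] choose a seminorm $\|\cdot\|$ and compute
\[
\T:=\sqrt m\,\|\Gs-\Phi\|.
\]
Their main result (CFG, Theorem 3.1) is that, under the null and for $m$ growing
slowly enough with $n$, the conditional law of $\T$ tends to that of
$\|W(\Phi)\|$, with $W$ a Brownian bridge. Because this limit does not depend on
the data, the test leaves later inference asymptotically undistorted. Junare
(2026) applies the approach to structural vector autoregressions.

The work lies in controlling the empirical process
$\nu:=\sqrt m(\Gs-\hat G_n)$ uniformly over the line, while the law being sampled
changes with $n$. CFG do so by combining Donsker's (1952) theorem with
Proposition 4.1 of Bickel and Freedman (1981), which is derived from the strong
approximation of Koml\'os, Major and Tusn\'ady (1975). The quantile
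transformation, as in Shorack and Wellner (1986, Chapter 23), removes the strong
approximation and is brief once Donsker's theorem is granted. However, for
$\hat G_n=\Phi$ the result to be proved \emph{is} Donsker's theorem for the
functional $\|\cdot\|$, so both routes leave its core to a citation. That theorem
in turn is proved through moment criteria for tightness (Billingsley, 1999),
maximal inequalities (Pollard, 1984), or Poissonization and the invariance
principle for random walks (Marckert, 2008).

In this paper we give a complete proof that uses none of these results. We
construct a process $S$, distributed as a Brownian motion run on the clock of an
edf, such that
\[
\nu(x)=\sqrt{2\pi}\;\E^{\ast}[\,S(x)\mid\text{bootstrap draws}\,].
\]
Averaging cannot increase expected oscillations, so those of $\nu$ are bounded by
those of Brownian motion. Hence $\nu$ may be replaced by its values at finitely
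many points, where the central limit theorem [CLT] applies. The bound holds for
every cdf, with or without atoms. It therefore deals at once with the dependence
on $n$ and with the alternative hypothesis, for which CFG need a separate
Skorokhod coupling.

The ideas involved have a history. Bounding an empirical process by its Gaussian
randomization is standard; see Gin\'e and Zinn (1984) and Ledoux and Talagrand
(1991, Lemmas 4.5 and 6.3). Our identity merges the usual steps (an independent
copy, random signs, Gaussian multipliers) into one and has the same constant. The
closest earlier work is Gin\'e and Zinn (1991), who use Gaussian randomization and
finite-dimensional approximation to characterize the classes of functions for
which the CLT is uniform in the sampled law; see also Sheehy and Wellner (1992).
We follow that plan. Our contribution is to show that, in the present problem, it
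reduces to about a page: on half-lines the randomized process is exactly a
time-changed Brownian motion, so no entropy bound or Gaussian comparison theorem
is required. The theorems themselves are due to CFG.

\paragraph*{structure of the paper.}
Section~\ref{sec:example} sets out an example. Section~\ref{sec:main} states the
results on size and power, and Section~\ref{sec:post} the result on inference
after the test. Section~\ref{sec:conc} concludes. Appendix~\ref{app:notation}
lists the notation and the textbook facts used, and Appendix~\ref{app:proofs}
contains all the proofs.

\section{an example based on the sample mean}\label{sec:example}

Let $y_1,\dots,y_n$ be i.i.d.\ $\mathscr N(\theta_0,1)$, and let
$T_n^{\ast}:=\sqrt n(\hat\theta_n^{\ast}-\hat\theta_n)$ be obtained by the
parametric bootstrap. If $\hat\theta_n=\bar y_n$, then $\hat G_n=\Phi$ exactly.
With the sup norm, $\T$ is then Kolmogorov's statistic for $m$ normal draws. Thus,
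even in this simplest case, finding its limit requires a uniform bound on the
empirical process.

Now impose $\theta_0\ge0$ and take $\hat\theta_n=\max\{0,\bar y_n\}$, as in
Andrews (2000) and CFG (Section 6.2). Then $T_n^{\ast}$ is a standard normal
variable censored from below at $-\sqrt n\hat\theta_n$, and
\begin{equation}\label{eq:example}
\hat G_n(x)=\Phi(x)\I_{\{x\ge-\sqrt n\hat\theta_n\}},\qquad
\|\hat G_n-\Phi\|_\infty=\Phi(-\sqrt n\hat\theta_n).
\end{equation}
The sampled law is now random, varies with $n$ and has an atom. The proof below
treats the two cases in the same way.

\section{size and power}\label{sec:main}

\subsection{preliminaries}

Write $\hat d_n:=\|\hat G_n-\Phi\|$ and
$\mathcal Z_{n,m}^{\ast}:=\sqrt m\,\|\Gs-\hat G_n\|$. We require the following of
the seminorm.

\begin{condition}\label{ass}
The seminorm $\|\cdot\|$ is measurable and, for some $C<\infty$, satisfies
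$\|f\|\le C\|f\|_\infty$ for all bounded $f\in\mathscr D_{\mathbb R}$.
\end{condition}

\begin{remark}\normalfont\label{rem:ass}
CFG assume that $\|\cdot\|$ is continuous on $\mathscr D_{\mathbb R}$, which
implies Assumption~\ref{ass}. Indeed, a continuous seminorm is measurable. If no
$C$ existed, there would be functions $f_j$ with $\|f_j\|=1$ and
$\|f_j\|_\infty\to0$. These tend to zero in the Skorokhod topology, contradicting
continuity. Assumption~\ref{ass} also covers the Kolmogorov--Smirnov and
Cram\'er--von Mises distances directly.\hfill$\square$
\end{remark}

\subsection{the main results}

The first result is Theorem 3.1 of CFG.

\begin{theorem}\label{thm:size}
Suppose that Assumption~\ref{ass} holds, $T_n^{\ast}\dstar\mathscr N(0,1)$, and
$\hat d_n=O_p(n^{-\alpha})$ for some $\alpha>0$. As $(n,m\to\infty)$ with
$m/n^{2\alpha}\to0$:
\begin{description}
\item (i) $\T=\mathcal Z_{n,m}^{\ast}+o_p(1)\dstar\mathscr K:=\|W(\Phi)\|$;
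\item (ii) if $\mathscr K$ has a continuous cdf $H$, then
$1-H(\T)\dstar\mathscr U_{[0,1]}$.
\end{description}
\end{theorem}

\begin{remark}\normalfont
The rate conditions enter the proof only through $\sqrt m\,\hat d_n\pto0$. No rate
is needed for $\|\hat G_n-\Phi\|_\infty$, which can be much larger than
$\hat d_n$.\hfill$\square$
\end{remark}

The second result contains Theorem 3.2 of CFG as its part (ii).

\begin{theorem}\label{thm:power}
Let Assumption~\ref{ass} hold and let $c\in(0,\infty)$.
\begin{description}
\item (i) For all $n$ and $m$, on the event $\{\sqrt m\,\hat d_n>c\}$,
\[
\PP^{\ast}(\T<c)\le\frac{4C}{\sqrt m\,\hat d_n-c}.
\]
Hence $\PP^{\ast}(\T\ge c)\pto1$ whenever $\sqrt m\,\hat d_n\pto\infty$.
\item (ii) In particular, $\PP^{\ast}(\T\ge c)\pto1$ as $(n,m\to\infty)$ if
$\|\cdot\|$ is continuous on $\mathscr D_{\mathbb R}$ and $\hat G_n$ converges
weakly in $\mathscr D_{\mathbb R}$ to a possibly random $\mathscr G$ with
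$\|\mathscr G-\Phi\|>0$ a.s.
\end{description}
\end{theorem}

\subsection{an example based on the sample mean (cont'd)}

Take the sup norm in (\ref{eq:example}). If $\theta_0>0$, then $\hat d_n$ decays
exponentially and Theorem~\ref{thm:size} applies with any $\alpha$. If
$\theta_0=0$, then $\hat d_n$ is positive and its law does not depend on $n$. Thus
$\sqrt m\,\hat d_n\pto\infty$ and Theorem~\ref{thm:power}(i) gives consistency,
without any need to find a limit for $\hat G_n$.

\section{inference after the test}\label{sec:post}

The absence of pre-testing bias follows from the limit in
Theorem~\ref{thm:size} being nonrandom. This is Theorem 4.1 of CFG. Their argument
is already elementary, and we include it only for completeness.

\begin{theorem}\label{thm:post}
Let $\T$ be any bootstrap statistic such that $\T\dstar\xi$ along some sequence of
pairs $(n,m)$. Along that sequence:
\begin{description}
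\item (a) for every bounded continuous $g$, with $f$ ranging over measurable
functions,
\[
\sup\nolimits_{\|f\|_\infty\le1}
\big|\E[f(D_n)g(\T)]-\E[f(D_n)]\,\E[g(\T)]\big|\to0;
\]
\item (b) for every Borel set $J$ with $\PP(\xi\in J)>0=\PP(\xi\in\partial J)$,
\[
\sup\nolimits_{A\in\sigma(D_n)}|\PP(A\mid\T\in J)-\PP(A)|\to0.
\]
\end{description}
\end{theorem}

\section{concluding remarks}\label{sec:conc}

The size and power of bootstrap diagnostic tests both follow from a single
finite-sample inequality, Lemma~\ref{lem} below. The proof of
Theorem~\ref{thm:size} does not depend on the functional being a seminorm, except
in its first step. Replacing $h(\|\cdot\|)$ by any bounded measurable functional
that is Lipschitz for the sup norm shows that $\nu$ converges weakly to $W(\Phi)$,
so Donsker's theorem is obtained as a by-product. Distances with unbounded
weights, such as Anderson--Darling, fall outside both Assumption~\ref{ass} and the
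assumptions of CFG, and would require an additional tail estimate.

\appendix
\section*{appendix}

\section{notation and definitions}\label{app:notation}

$\PP^{\ast}$ and $\E^{\ast}$ denote probability and expectation given $D_n$, and
$(n,m\to\infty)$ refers to any sequence of pairs in which both indices diverge.
$\mathscr D_{\mathbb R}$ is the space of c\`adl\`ag functions on $\mathbb R$ with
the Skorokhod $J_1$ topology. Its Borel $\sigma$-algebra is generated by the
evaluation maps (Kallenberg, 1997, Appendix A2). Suprema of such functions may be
taken over the rationals and are therefore measurable. $B$ is a standard Brownian
motion on $[0,1]$ and $W(t):=B(t)-tB(1)$. We use three textbook facts.

\medskip\noindent(F1) \emph{Brownian motion.} Let
\[
\omega(\delta):=\E\sup\{|B(s)-B(t)|:s,t\in[0,1],\ |s-t|\le\delta\}.
\]
Since $\max B$ and $-\min B$ are distributed as $|B(1)|$, we have
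$\omega\le\omega(1)=4/\sqrt{2\pi}$. By path continuity and dominated convergence,
$\omega(\delta)\downarrow0$ as $\delta\downarrow0$.

\medskip\noindent(F2) \emph{CLT.} Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered
vectors of fixed dimension, with entries bounded by one and covariance matrix
$\Sigma$. If $m\to\infty$ and $\Sigma\to\Sigma_0$, then $m^{-1/2}\sum_i\xi_i$
converges in law to $\mathscr N(0,\Sigma_0)$. Indeed, its characteristic function
at $t$ is $\{1-t'\Sigma t/(2m)+O(m^{-3/2})\}^m$.

\medskip\noindent(F3) \emph{Test functions.} We write $Y_n^{\ast}\dstar\xi$ if
$\E^{\ast}\psi(Y_n^{\ast})\pto\E\psi(\xi)$ for all bounded continuous $\psi$. It
suffices to check this for bounded Lipschitz $\psi$, and it then holds for every
bounded Borel $\psi$ that is a.s.\ continuous at $\xi$. To see this, squeeze $\psi$
between the Lipschitz functions $\inf_y\{\psi(y)+l|\cdot-y|\}$ and
$\sup_y\{\psi(y)-l|\cdot-y|\}$, and let $l\to\infty$. In particular,
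$T_n^{\ast}\dstar\mathscr N(0,1)$ gives $\hat G_n(x)\pto\Phi(x)$ for each $x$.

\section{proofs of the main results}\label{app:proofs}

For $k\ge1$ let $x_j:=\Phi^{-1}(j/k)$, $j=0,\dots,k$, so that $x_0=-\infty$ and
$x_k=\infty$. For a function $f$ vanishing at $-\infty$ and a cdf $F$, define
\[
\Pi_kf(x):=f(x_{j-1})\ \text{ for }x_{j-1}\le x<x_j,\qquad
\Delta_k(F):=\max_{1\le j\le k}\{F(x_j)-F(x_{j-1})\}.
\]

\begin{lemma}\label{lem}
Let $T_1,\dots,T_m$ be i.i.d.\ with an arbitrary cdf $G$, let $G_m$ be their edf,
and let $\nu:=\sqrt m(G_m-G)$. For every $k\ge1$,
\[
\E\|\nu-\Pi_k\nu\|_\infty\le\sqrt{2\pi}\;\E\,\omega(\Delta_k(G_m)).
\]
In particular, for $k=1$, $\E\|\nu\|_\infty\le4$.
\end{lemma}

\noindent\textsc{Proof.} Draw $T_i'$ from $G$ and $\eta_i$ from $\mathscr N(0,1)$,
all independent of one another and of $T:=(T_1,\dots,T_m)$. Put $X_i:=T_i$ if
$\eta_i>0$ and $X_i:=T_i'$ otherwise, and set
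\[
S(x):=m^{-1/2}\sum_{i=1}^m\eta_i\I_{\{X_i\le x\}}
=m^{-1/2}\sum_{i=1}^m\big(\eta_i^{+}\I_{\{T_i\le x\}}-\eta_i^{-}\I_{\{T_i'\le x\}}\big).
\]
Since $\E\eta_i^{+}=\E\eta_i^{-}=1/\sqrt{2\pi}$, integrating out the $\eta_i$ and
the $T_i'$ gives
\[
\nu(x)=\sqrt{2\pi}\;\E[S(x)\mid T]\quad\text{for all }x.
\]
By Jensen's inequality,
$\E\|\nu-\Pi_k\nu\|_\infty\le\sqrt{2\pi}\,\E\|S-\Pi_kS\|_\infty$.

Whatever the values of the $\eta_i$, the $X_i$ are i.i.d.\ with cdf $G$. Hence
$X:=(X_1,\dots,X_m)$ is independent of the $\eta_i$, and its edf $F_m$ has the law
of $G_m$. Given $X$, the process $S$ is centered Gaussian with covariance
$F_m(\min\{x,y\})$, so it has the law of $B(F_m(\cdot))$. On each cell
$[x_{j-1},x_j)$ the clock $F_m$ advances by at most $\Delta_k(F_m)$. Therefore
$\E[\|S-\Pi_kS\|_\infty\mid X]\le\omega(\Delta_k(F_m))$, and taking expectations
proves the inequality. The last claim follows from $\Pi_1\nu=0$ and
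(F1).\hfill$\square$

\bigskip\noindent\textsc{Proof of Theorem~\ref{thm:size}.} Let
$\nu:=\sqrt m(\Gs-\hat G_n)$ and $V:=W(\Phi)$. By the triangle inequality,
$|\T-\mathcal Z_{n,m}^{\ast}|\le\sqrt m\,\hat d_n=o_p(1)$, where
$\mathcal Z_{n,m}^{\ast}=\|\nu\|$. Fix $k\ge2$ and a bounded $h$ with Lipschitz
constant one. By Assumption~\ref{ass},
\begin{align*}
|\E^{\ast}h(\T)-\E h(\mathscr K)|\le{}&\sqrt m\,\hat d_n
+C\,\E^{\ast}\|\nu-\Pi_k\nu\|_\infty+C\,\E\|V-\Pi_kV\|_\infty\\
&+\big|\E^{\ast}h(\|\Pi_k\nu\|)-\E h(\|\Pi_kV\|)\big|.
\end{align*}
We bound the last three terms in turn.

Given the data, $\Gs(x_j)$ has mean $\hat G_n(x_j)\pto j/k$ and variance at most
$1/m$. By Chebyshev's inequality, $\PP^{\ast}(\Delta_k(\Gs)>2/k)\pto0$. As $\omega$
is increasing and bounded, Lemma~\ref{lem} with $G=\hat G_n$ gives
\[
\E^{\ast}\|\nu-\Pi_k\nu\|_\infty\le\sqrt{2\pi}\,\omega(2/k)+o_p(1).
\]

Next, $\Phi$ increases by $1/k$ on each cell and $W(t)=B(t)-tB(1)$, so
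\[
\E\|V-\Pi_kV\|_\infty\le\omega(1/k)+1/k.
\]

Finally, $\|\Pi_k\nu\|$ is a continuous function of the vector
$(\nu(x_j))_{0<j<k}$. Given the data, this vector is a sum of the kind in (F2),
with covariances $\hat G_n(x_i)(1-\hat G_n(x_j))$ for $i\le j$. The last term is
thus a nonrandom function of $m$ and $(\hat G_n(x_j))_{0<j<k}$. By (F2), this
function tends to zero as $m\to\infty$ and its second argument tends to
$(j/k)_{0<j<k}$, because the limiting covariances are then those of $V$. The last
term is therefore $o_p(1)$.

Altogether, for each fixed $k$,
\[
|\E^{\ast}h(\T)-\E h(\mathscr K)|
\le C\big\{\sqrt{2\pi}\,\omega(2/k)+\omega(1/k)+1/k\big\}+o_p(1).
\]
The expression in braces is arbitrarily small for large $k$ by (F1), so (i)
follows from (F3). For (ii), apply (i) to the test functions $\psi(1-H(\cdot))$
with $\psi$ bounded and continuous, and note that $1-H(\mathscr K)$ is
uniform.\hfill$\square$

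\bigskip\noindent\textsc{Proof of Theorem~\ref{thm:power}.} With $\nu$ as above,
$\T\ge\sqrt m\,\hat d_n-C\|\nu\|_\infty$, and $\E^{\ast}\|\nu\|_\infty\le4$ by
Lemma~\ref{lem}. Markov's inequality gives (i). In (ii), the map
$f\mapsto\|f-\Phi\|$ is continuous because $\Phi$ and $\|\cdot\|$ are. Hence
$\hat d_n$ converges in law to $\|\mathscr G-\Phi\|>0$, so that
$\sqrt m\,\hat d_n\pto\infty$ and (i) applies.\hfill$\square$

\bigskip\noindent\textsc{Proof of Theorem~\ref{thm:post}.} Let $\psi$ be $g$ or the
indicator of $J$. For $\|f\|_\infty\le1$, conditioning on $D_n$ gives
\[
\big|\E[f(D_n)\psi(\T)]-\E[f(D_n)]\,\E[\psi(\T)]\big|
\le\E\big|\E^{\ast}\psi(\T)-\E\psi(\T)\big|.
\]
The right side does not involve $f$. It tends to zero because $\E^{\ast}\psi(\T)$
is bounded and, by (F3), converges in probability to a constant. This proves (a).
For (b), let $f(D_n)$ be the indicator of $A$ and divide by
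$\PP(\T\in J)\to\PP(\xi\in J)>0$.\hfill$\square$

\section*{references}

\begin{description}
\item \textsc{Andrews, D.W.K.} (2000). Inconsistency of the bootstrap when a
parameter is on the boundary of the parameter space. \emph{Econometrica} 68,
399--405.

\item \textsc{Bickel, P.J. and D.A. Freedman} (1981). Some asymptotic theory for
the bootstrap. \emph{Annals of Statistics} 9, 1196--1217.

\item \textsc{Billingsley, P.} (1999). \emph{Convergence of Probability Measures},
2nd edition. Wiley: NY.

\item \textsc{Cavaliere, G., L. Fanelli and I. Georgiev} (2025). Bootstrap
diagnostic tests. arXiv:2509.01351.

\item \textsc{Donsker, M.D.} (1952). Justification and extension of Doob's
heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Annals of
Mathematical Statistics} 23, 277--281.

\item \textsc{Gin\'e, E. and J. Zinn} (1984). Some limit theorems for empirical
processes. \emph{Annals of Probability} 12, 929--989.

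\item \textsc{Gin\'e, E. and J. Zinn} (1991). Gaussian characterization of uniform
Donsker classes of functions. \emph{Annals of Probability} 19, 758--782.

\item \textsc{Junare, P.S.} (2026). Two Gaussians, too many: a bootstrap-based
approach to assess identifiability in non-Gaussian structural vector
autoregressions. arXiv:2607.17275.

\item \textsc{Kallenberg, O.} (1997). \emph{Foundations of Modern Probability}.
Springer: NY.

\item \textsc{Koml\'os, J., P. Major and G. Tusn\'ady} (1975). An approximation of
partial sums of independent RV's and the sample DF, I. \emph{Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete} 32, 111--131.

\item \textsc{Ledoux, M. and M. Talagrand} (1991). \emph{Probability in Banach
Spaces}. Springer: Berlin.

\item \textsc{Marckert, J.-F.} (2008). One more approach to the convergence of the
empirical process to the Brownian bridge. \emph{Electronic Journal of Statistics}
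2, 118--126.

\item \textsc{Pollard, D.} (1984). \emph{Convergence of Stochastic Processes}.
Springer: NY.

\item \textsc{Sheehy, A. and J.A. Wellner} (1992). Uniform Donsker classes of
functions. \emph{Annals of Probability} 20, 1983--2030.

\item \textsc{Shorack, G.R. and J.A. Wellner} (1986). \emph{Empirical Processes
with Applications to Statistics}. Wiley: NY.
\end{description}

\end{document}
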